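# Multi-Robot Tracking Error Under Sensing and Communication Attacks: A Constant-Factor Bicriteria Guarantee for Range-Dependent Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of robots chooses its next move in order to track several targets. An attacker then disables some sensors and cuts some links of a complete communication graph, and the team is judged by its best remaining subgroup. Existing guarantees for this problem concern the *reduction* in uncertainty and depend on curvature. We bound the Kalman filter error that *remains*.

We assume that the information in a measurement is determined, up to a constant factor, by the target and its distance, and that it decays at most polynomially with distance. For any numbers of robots, targets and attacks, we give a deterministic polynomial-time algorithm. Its worst-case mean squared error is $O(\varepsilon^{-5})$ times the expected worst-case error of the best plan whose sensors also fail independently with probability $\varepsilon$. The hidden constant depends only on the sensor model. We also compare with a benchmark that faces slightly more sensing attacks instead of random failures. For fixed $\varepsilon$, that ratio is constant for the error of the worst target. It is constant for the total error when the number of attacks is at least proportional to the number of targets or robots. Some handicap is necessary: without one, every constant ratio is NP-hard to achieve.

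**Index Terms:** Multi-robot systems; active target tracking; adversarial environments; Kalman filtering; approximation algorithms.

## I. Introduction

Teams of mobile sensors are deployed to keep the estimation error of moving targets small. Examples include:

- *Environmental monitoring:* following tagged animals over a large area;
- *Disaster response:* locating people while sensors and radios break down;
- *Security:* following intruders who blind sensors and jam links.

In such tasks the team must move before it knows which parts of it will be lost. Planners that withstand the removal of sensors are given in [2]–[5], and [6] adds a connectivity constraint. Zhou and Kumar [1] introduced the problem studied here, in which the attacker also cuts links and the team performs as well as its best subgroup. Their algorithm, RATT, converts link attacks into sensing attacks and then plans against the total.

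However, RATT's guarantee is a fraction of the optimal reduction in uncertainty, and this fraction vanishes as the curvature approaches one. The quantity reported in the experiments of [1] is the remaining error. A plan can achieve a constant fraction of the optimal reduction while leaving an error arbitrarily larger than necessary (Remark 1). For the same reason, curvature-free results on robust submodular maximization [7], [8] do not control the error.

Guarantees on the error need assumptions on the sensors. With arbitrary measurement matrices, error minimization admits no constant ratio even without attacks, unless P = NP [9], [10]. Resilient error minimization for a special class of networked systems is studied in [11]. The closest geometric work is robust fault-tolerant facility location [12], [13], where the published ratios we know of grow linearly with the number of failures. Constant ratios are known for fault-tolerant $k$-center [14] and $k$-median [15]. None of these location models has measurement fusion or link attacks.

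**Contributions.** We obtain a multiplicative guarantee on the error under both kinds of attack.

**1. Problem.** We keep the attack model of [1] and minimize the posterior error. The sensors are range-dependent in the sense of Assumption 1. The metric space, the finite action sets and the priors are arbitrary.

**2. Solution.** We give an algorithm, *Error-Certified Active Tracking* (ECAT). It returns a plan and an upper bound on that plan's worst-case error, without computing a worst-case attack.

**3. Analysis.** ECAT runs in polynomial time. Its error is within a constant factor of that of the best plan whose sensors also fail at a small fixed rate. The factor does not depend on curvature or on the numbers of robots, targets and attacks. Theorem 1 also treats a benchmark with extra sensing attacks.

**4. Hardness.** If the benchmark has no handicap, no polynomial-time algorithm achieves a constant ratio unless P = NP, even on a line.

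We borrow several tools. The conversion of link attacks is from [1]. Our critical radii resemble those of Mettu and Plaxton [16]. The rounding combines ball growing from proportional clustering [17], [18] with the matching of unit bundles [15], [19]. The use of dilated balls and doubling scales comes from harmonic analysis for non-doubling measures [20], [21]. The main new steps are Lemma 6, which makes the attacker's budget tractable in a linear program, and Lemma 7, which identifies the two ways in which the conversion in [1] can be too pessimistic.

## II. Problem Formulation

**Notation.** For a vector $z$ and a set $X$, write $z(X)=\sum_{u\in X}z_u$. We identify sets with their indicator vectors. The symbol $\preceq$ denotes the positive semidefinite order.

### A. Framework

*a) Robots:* There are $N$ robots. Robot $i$ has a finite nonempty set $\mathcal U_i$ of actions, and each action leads to a position in a metric space with distance $d$. Let $\mathcal U$ be the disjoint union of the $\mathcal U_i$. A *plan* $S\subseteq\mathcal U$ contains one action of each robot. Within a plan we identify robots with their actions.

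*b) Targets:* There are $M$ independent targets. Target $j$ has a predicted position in the same space and a predicted state covariance $\Sigma_j\succ0$.

*c) Sensing:* Measurement noises are independent. After the extended Kalman filter's linearization, action $u$ supplies an information matrix $\Omega_{uj}=H_{uj}^\top R_{uj}^{-1}H_{uj}$ about target $j$.

**Assumption 1 (Range-dependent sensing).** There are constants $K,\kappa\ge1$, matrices $G_j\succeq0$, and a non-increasing function $\varphi:[0,\infty)\to(0,\infty)$ such that $\varphi(0)=\varphi(1)$, $\varphi(4r)\ge\varphi(r)/K$ for all $r$, and
$$\varphi(d(j,u))\,G_j\ \preceq\ \Omega_{uj}\ \preceq\ \kappa\,\varphi(d(j,u))\,G_j\qquad\text{for all }u,j.$$

For example, take a range-and-bearing sensor with standard deviation $c_1r$ in range and $c_2$ in bearing, used at ranges $r\ge1$. It satisfies the assumption with $\varphi(r)=\min\{1,r^{-2}\}$, $K=16$ and $\kappa=\max\{c_1/c_2,c_2/c_1\}^2$. The matrix $G_j$ may be singular, so the state may include unmeasured velocities. The assumption excludes range-only sensors, bearing-only sensors and hard range cutoffs.

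*d) Communication:* Before the attack, the communication graph is complete.

*e) Objective:* Fusing the measurements of $Y\subseteq\mathcal U$ gives
$$e_j(Y)=\operatorname{tr}\Big[\Big(\Sigma_j^{-1}+\sum_{u\in Y}\Omega_{uj}\Big)^{-1}\Big],\qquad \operatorname{err}(Y)=\big\|(e_j(Y))_{j}\big\|_q,$$
where $q$ is a positive integer or $\infty$. For $q=1$ this is the total mean squared error. For $q=\infty$ it is the error of the worst target.

*f) Attacks:* After seeing the plan, the attacker disables the sensors of a set $A_s$ of at most $\alpha_s$ robots and cuts a set $A_c$ of at most $\alpha_c$ links. Robots without working sensors still relay messages. The connected components that remain are the *subgroups*. We assume $\alpha_s<N$, since otherwise all plans are equivalent.

### B. Problem Definition

Suppose that only the robots in $Y\subseteq S$ have working sensors before the attack. Their worst-case error is
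$$W(Y)=\max_{A_s,A_c}\ \min_{\text{subgroups }Q}\ \operatorname{err}\big((Y\cap Q)\setminus A_s\big).$$
Both $\operatorname{err}$ and $W$ are non-increasing in $Y$.

**Problem 1 (Robust minimization of the tracking error).** Find a plan $S$ minimizing $W(S)$.

Let $t$ be the largest integer such that some link attack leaves at most $N-t$ robots in every subgroup. This is the number $\alpha_{c,s}$ computed by Algorithm 2 of [1]. Set
$$\alpha=\alpha_s+t,\qquad a=\alpha+1.$$
After any attack, the largest subgroup lacks the measurements of at most $\alpha$ robots.

## III. Algorithm for Problem 1

ECAT has a parameter $\varepsilon\in(0,1/2]$. It records several plans, each with a bound, and returns the plan with the smallest bound.

> **Algorithm 1: Error-Certified Active Tracking (ECAT)**
>
> 1. Record the solo plan and all hub plans with their bounds (Section III-B).
> 2. For each $T=2^iL_{\min}<L(\emptyset)$, $i=0,1,\dots$, solve the linear program LP($T$) (Section III-C).
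> 3. Whenever LP($T$) is feasible, round a solution to a plan (Section III-D). Record this plan with the bound $(2^{18}K^{12}\varepsilon^{-2})^pT$.
> 4. Return the plan $\hat S$ with the smallest recorded bound, together with the $p$-th root $U$ of that bound.

We first define $p$, $L$ and $L_{\min}$.

### A. Distance levels

For a target $j$ and an action or target $v$, the *level* $\ell(j,v)$ is the least integer $m\ge0$ with $d(j,v)\le4^m$. Let $\bar m$ be the largest level that occurs. Put $\varphi_m=\varphi(4^m)$, so that $\varphi_m\le K\varphi_{m+1}$. Let $B_j^m$ be the set of actions, and $D_j^m$ the set of targets, within distance $4^m$ of $j$. Put $B_j^{-1}=\emptyset$.

For $z\in\mathbb R_{\ge0}^{\mathcal U}$ define
$$J_j^m(z)=\sum_u z_u\,\varphi_{\max\{m,\ell(j,u)\}},\qquad I_j(z)=J_j^0(z).$$
Thus $J_j^m$ is the information that target $j$ would receive if every nearby robot were pushed out to level $m$. It is non-increasing in $m$.

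Let $p=\min\{q,\max\{1,\lceil\log_2M\rceil\}\}$ and
$$\psi_j(x)=\big(\operatorname{tr}[(\Sigma_j^{-1}+xG_j)^{-1}]\big)^p,\qquad L(Y)=\sum_j\psi_j(I_j(Y)),\qquad L_{\min}=\sum_j\psi_j(N\varphi_0).$$
Each $\psi_j$ is positive and non-increasing. For $c\ge1$ we have $\Sigma_j^{-1}+(x/c)G_j\succeq(\Sigma_j^{-1}+xG_j)/c$, so
$$\psi_j(x/c)\le c^p\,\psi_j(x).\tag{1}$$
Assumption 1 gives $\varphi_{\ell(j,u)}G_j\preceq\Omega_{uj}\preceq\kappa K\varphi_{\ell(j,u)}G_j$. Hence
$$e_j(Y)\le\psi_j(I_j(Y))^{1/p}\le\kappa K\,e_j(Y).\tag{2}$$
Also $\|\cdot\|_q\le\|\cdot\|_p\le2\|\cdot\|_q$ on $\mathbb R^M$. Therefore $\operatorname{err}\le L^{1/p}\le2\kappa K\operatorname{err}$, and we may work with $L$.

### B. Plans that do not rely on the largest subgroup (Step 1)

In the *solo plan*, each robot $i$ takes an action attaining $v_i=\min_{u\in\mathcal U_i}L(\{u\})$. The recorded bound is the $(\alpha_s+1)$-th smallest $v_i$.

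Let $h(x)=x(N-x)+\binom x2$ be the number of links that touch a set of $x$ robots. The function $h$ is non-decreasing on $\{0,\dots,N\}$.

For each target $j$ and level $0\le l\le\bar m+1$, the *hub plan* $(j,l)$ sends every robot that has an action in $B_j^l$ into that ball. The other robots act arbitrarily. Let $n_{jl}$ be the number of robots sent. If $n_{jl}>\alpha_s$ and
$$\gamma_{jl}:=\frac{h(n_{jl}-\alpha_s)-\alpha_c}{N}>0,$$
record this plan with the bound
$$\sum_k\psi_k\big(\gamma_{jl}\,\varphi_{\max\{l,\ell(j,k)\}+1}\big).\tag{3}$$

### C. A linear program against the converted attacks (Step 2)

Fix $T<L(\emptyset)$ and set
$$b=\frac a{1-\varepsilon/2},\qquad \Lambda=\frac{16Ka}\varepsilon,\qquad \hat T=\Big(\frac{512K^5}\varepsilon\Big)^pT.$$
The *critical level* $\rho_j$ is the least $m\in\{0,\dots,\bar m\}$ such that
$$\sum_{k\in D_j^m}\psi_k(K\Lambda\varphi_m)>T.\tag{4}$$
If there is no such $m$, set $\rho_j=\bar m$. For $X\subseteq\mathcal U$, let $m_j(X)$ be the largest $m\in\{0,\dots,\rho_j\}$ with $B_j^{m-1}\subseteq X$.

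Let $\Theta$ consist of the numbers $2^i\varphi_{\bar m}\le4N\varphi_0$ with $i\ge0$. Define the convex piecewise-linear functions
$$\Psi_j(x)=\max_{\theta\in\Theta}\psi_j(\theta)\Big(1-\frac x\theta\Big),\qquad
\Gamma_j(z)=\max_{\theta\in\Theta}\psi_j(\theta)\Big(2-\sum_uz_u\min\Big\{\frac{\varphi_{\ell(j,u)}}\theta,1\Big\}\Big).$$

LP($T$) asks for $z\ge0$ with $z(\mathcal U_i)=1$ for every robot $i$, subject to
$$\frac{z(B_j^{\rho_j+3})}{b}+\frac{J_j^{\rho_j}(z)}{\Lambda\varphi_{\rho_j}}\ge1\qquad\text{for all }j,\tag{5}$$
$$\sum_j\Gamma_j(z)\le4^pT,\tag{6}$$
$$\sum_j\Psi_j\big(J_j^{m_j(X)}(z)\big)\le\hat T\Big(1+\frac{z(X)}a\Big)\qquad\text{for all }X\subseteq\mathcal U.\tag{7}$$

Constraint (5) protects each critical ball, either by nearby robots or by many distant ones. Constraint (6) allows each target to lose one robot in the rounding. Constraint (7) charges the attacker for emptying balls below the critical levels.

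### D. Rounding (Step 3)

Regard a solution $z$ as a mass on $\mathcal U$. For $m=0,1,\dots,\bar m$ in turn, do the following: while some ball $B_j^m$ has remaining mass at least one, remove exactly one unit of mass from it. Call each removed unit a *bundle*.

Each robot owns one unit of mass, so any $r$ bundles contain actions of at least $r$ robots. By Hall's theorem, we can match every bundle to a different robot that has an action in its support. Each matched robot takes such an action, and any other robot acts arbitrarily.

## IV. Performance Analysis

### A. Benchmarks

We compare ECAT with plans that carry one of two handicaps.

**Random failures.** Let $F\subseteq S$ contain each robot independently with probability $\varepsilon$, and put $W_\varepsilon(S)=\mathbb E\,W(S\setminus F)$. The attacker sees the failures, and its budgets are unchanged.

**Extra sensing attacks.** Let $\Delta=\lceil\varepsilon(\alpha+1)\rceil$. Let $W^+(S)$ be the worst-case error of $S$ against $\alpha_s+\Delta$ sensing attacks and $\alpha_c$ link attacks.

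### B. Performance of ECAT

**Theorem 1 (Approximation bound).** Let Assumption 1 hold, let $\varepsilon\in(0,1/2]$, and put $C=2^{23}\kappa K^{13}$. The output of ECAT satisfies $W(\hat S)\le U$. Moreover, for every plan $S$,
$$U\le C\,\varepsilon^{-5}\,W_\varepsilon(S)\tag{8}$$
and
$$U\le C\,\varepsilon^{-4}\,\Big\lceil\frac{\min\{M,N\}}{\Delta}\Big\rceil^{1/q}\,W^+(S).\tag{9}$$

**Theorem 2 (Running time).** Suppose that $\varepsilon$, $K$, the distances and the matrices $\Sigma_j,G_j$ are rational, and that $\varphi_m$ is a rational number computable in time polynomial in $m$. Then ECAT runs in deterministic polynomial time.

**Theorem 3 (A handicap is necessary).** Fix $q$ and any constant $C'$. Unless P = NP, no polynomial-time algorithm always returns a plan $\hat S$ with $W(\hat S)\le C'\min_SW(S)$. This holds even for scalar targets on a line, with $\varphi(r)=\min\{1,r^{-2}\}$, $\kappa=1$ and $\alpha_c=0$.

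The proofs are in the appendix.

The ratio in (8) is the same for all $N$, $M$, $\alpha_s$, $\alpha_c$, $q$ and all priors. In (9), the extra factor equals one for $q=\infty$. For $q=1$ it is $O(1/\varepsilon)$ whenever $\alpha=\Omega(\min\{M,N\})$. The quantitative experiments of [1] all have $\alpha\ge N/4$.

Both guarantees are bicriteria: only the benchmark is handicapped. Its error can greatly exceed $\min_SW(S)$ if the optimal plan has no margin against a few more lost sensors. Theorem 3 shows that a concession of some kind is unavoidable. The constant $C$ is large, and we have not tried to optimize it.

**Remark 1.** RATT satisfies no bound of the form (9). Take three scalar targets with a large prior variance $P$, so far apart that a robot effectively measures only one. Each of nine robots can measure target 1 with variance $1$, or target 2 or 3 with variance $0.01$. Let $\alpha_s=1$ and $\alpha_c=0$.

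With the trace objective, RATT sends its bait robot to target 2, say. Its greedy step sends one robot to each of targets 2 and 3, and six to target 1. One attack then leaves an error of about $P$. Three robots per target would keep the total error below $2$ against two attacks.

**Remark 2.** Converting link attacks into sensing attacks can be far too pessimistic. Suppose that there is one target, only $N/2$ robots can approach it, $\alpha_s=0$ and $\alpha_c=N^2/4$. Then $t=N/2$, and $t$ sensing attacks would remove every useful robot. Yet after any link attack, some subgroup retains at least $(N-2)/8$ of them. The hub plans capture this effect.

## V. Conclusion

For range-dependent sensors on a complete network, we bounded the one-step tracking error under sensing and communication attacks. The bound is within a constant factor of the optimum for slightly unreliable sensors, and a constant factor with no handicap is NP-hard.

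We leave open whether the factor $\lceil\min\{M,N\}/\Delta\rceil$ in (9) can be removed for $q=1$. Other open cases are range-only and bearing-only sensors, and incomplete communication graphs.

## Appendix

### A. Proof of Theorem 1

We show first that every recorded bound is valid. We then show that a good benchmark forces one of the recorded bounds to be small.

#### 1) Preliminary lemmas

**Lemma 1.** Let $x,y\in\mathbb R_{\ge0}^{\mathcal U}$ and $c,c'\ge0$. If $x(B_k^l)\le c\,y(B_j^{l+1})+c'$ for all $l\ge m$, then
$$J_k^m(x)\le cKJ_j^m(y)+c'\varphi_m.$$
In particular,
$$d(j,k)\le4^m\quad\Longrightarrow\quad J_k^m(x)\le KJ_j^m(x).\tag{10}$$

*Proof.* With $\varphi_\infty=\lim_l\varphi_l$, we have
$$J_k^m(x)=\varphi_\infty x(\mathcal U)+\sum_{l\ge m}(\varphi_l-\varphi_{l+1})\,x(B_k^l).$$
Apply the hypothesis to each term, noting that large balls equal $\mathcal U$. This gives the upper bound $c\sum_uy_u\varphi_{\max\{m,\ell(j,u)-1\}}+c'\varphi_m$, which is at most $cKJ_j^m(y)+c'\varphi_m$. For (10), use $B_k^l\subseteq B_j^{l+1}$ for $l\ge m$. ∎

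**Lemma 2 (Vitali covering).** Suppose that some targets $j$ are given nonempty balls $B_j^{l_j}$. One can choose *centers* among these targets whose balls are pairwise disjoint, and assign each $j$ to a center $c$, so that
$$l_j\le l_c,\qquad j\in D_c^{l_c+1},\qquad B_j^{l_j}\subseteq B_c^{l_c+1}.$$

*Proof.* Scan the balls by non-increasing level. Keep a ball if it is disjoint from those already kept. Otherwise assign it to a kept ball that it meets. Centers are assigned to themselves. Then $d(j,c)\le2\cdot4^{l_c}$, which gives both inclusions. ∎

Let $s$ be the largest integer $x\le N-1$ with $h(x)\le\alpha_c$. The attacker can turn any $s$ robots into singleton subgroups. Put $a'=\alpha_s+s+1$.

**Lemma 3.** We have $a/2\le a'\le a$. The attacker can cut off any $x\le t$ robots as a single subgroup.

*Proof.* Some attack leaves a largest subgroup of exactly $N-t$ robots. It cuts at least $t(N-t)$ links. It also cuts at least $t$ links at every robot, so $\alpha_c\ge Nt/2$.

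Thus $h(\lfloor t/2\rfloor)\le Nt/2\le\alpha_c$, and $s\ge\lfloor t/2\rfloor$. Isolating $s$ robots shows that $s\le t$. This proves the first claim.

For the second, let $x\le t$. If $t\le N/2$, then $x(N-x)\le t(N-t)\le\alpha_c$. Otherwise $x(N-x)\le N^2/4\le Nt/2\le\alpha_c$. ∎

Call $z\ge0$ a *fractional plan* if $z(\mathcal U_i)=1$ for all $i$. Let $\mu_j$ be the least level with $z(B_j^{\mu_j})\ge1$. For a plan $S$, let $u_j\in S$ be an action nearest to target $j$.

**Lemma 4.** Let $z$ be a fractional plan and $S$ a plan.

1. If $x=J_j^m(z)$ with $m\le\bar m$, then $8^{-p}\psi_j(x)\le\Psi_j(x)\le\psi_j(x)$.
2. $\Gamma_j(z)\ge8^{-p}\psi_j(J_j^{\mu_j}(z))$.
3. $\Gamma_j(S)\le4^p\psi_j(I_j(S\setminus\{u_j\}))$.

*Proof.* For part 1, a term of $\Psi_j(x)$ is positive only if $\theta>x$, and it is then at most $\psi_j(x)$. Since $x\in[N\varphi_{\bar m},N\varphi_0]$, some $\theta\in\Theta$ lies in $[2x,4x]$. By (1), its term is at least $\psi_j(4x)/2\ge8^{-p}\psi_j(x)$.

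For part 2, take such a $\theta$ for $x=J_j^{\mu_j}(z)$. In the sum defining $\Gamma_j$, levels below $\mu_j$ contribute less than $1$. The other levels contribute at most $x/\theta\le1/2$. So $\Gamma_j(z)\ge\psi_j(\theta)/2\ge8^{-p}\psi_j(x)$.

For part 3, let $x=I_j(S\setminus\{u_j\})$ and first suppose that $\theta\le x/2$. If $\varphi_{\ell(j,u_j)}\ge\theta$, then $u_j$ contributes $1$ to the sum and the other robots contribute at least $\min\{x/\theta,1\}=1$. Otherwise no summand is truncated, and the sum is at least $x/\theta\ge2$. So only $\theta>x/2$ can give a positive term. Such a term is at most $2\psi_j(x/2)\le4^p\psi_j(x)$. ∎

#### 2) The recorded bounds are valid

**Lemma 5.** For each recorded plan and each attack, some subgroup has a set $Y$ of working robots with $L(Y)$ at most the recorded bound.

*Proof.* *Solo plan.* One of the $\alpha_s+1$ robots with the smallest $v_i$ keeps its sensor. Take its subgroup.

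*Hub plan $(j,l)$.* Choose a set $Z$ of $n_{jl}-\alpha_s$ working robots in $B_j^l$. At least $h(|Z|)-\alpha_c$ links touching $Z$ survive. The number of such links is at most
$$\sum_Q|Z\cap Q|\,|Q|\le N\max_Q|Z\cap Q|,$$
where $Q$ ranges over the subgroups. So some subgroup contains at least $\gamma_{jl}$ robots of $Z$. Each has level at most $\max\{l,\ell(j,k)\}+1$ from target $k$. This gives (3).

*Rounded plan.* Let $S$ be obtained from a solution $z$ of LP($T$). We claim that
$$|S\cap B_j^{l+1}|\ge\lfloor z(B_j^l)\rfloor\qquad\text{for all }j\text{ and }l\ge0.\tag{11}$$
This is clear for $l>\bar m$. Otherwise, less than one unit of mass remains in $B_j^l$ after stage $l$. So more than $z(B_j^l)-1$ of the bundles formed by then meet this ball. Each has diameter at most $2\cdot4^l$, and hence lies in $B_j^{l+1}$. Their matched robots prove (11).

By considering the largest subgroup, it suffices to bound $L(S\setminus A)$ for $A\subseteq S$ with $|A|\le\alpha$. Say that level $l$ is *hit* for $j$ if
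$$|A\cap B_j^l|>\frac{z(B_j^{l+1})}{4K^2}.$$
All levels $l\ge\bar m$ have the same status. Let $l_j$ be the largest hit level in $\{0,\dots,\bar m\}$, or $-1$ if there is none. Put $X=\bigcup_jB_j^{l_j}$. Lemma 2, applied to the targets with $l_j\ge0$, gives
$$z(X)\le\sum_cz(B_c^{l_c+1})\le4K^2\sum_c|A\cap B_c^{l_c}|\le4K^2a.\tag{12}$$
Note that $m_j(X)\ge\min\{l_j+1,\rho_j\}$. We now show that every target satisfies
$$I_j(S\setminus A)\ge\frac{\varepsilon}{8K^5}\min\big\{J_j^{m_j(X)}(z),\ J_j^{\mu_j}(z)\big\}.\tag{13}$$
Write $\rho=\rho_j$.

**Case 1: $l_j<\rho$.** Let $m=\max\{m_j(X),\mu_j\}$. No level $l\ge m$ is hit, so Lemma 1 gives $J_j^m(A)\le J_j^m(z)/(4K)$. For $l\ge m$ we have $z(B_j^l)\ge1$, so (11) gives $z(B_j^l)\le2|S\cap B_j^{l+1}|$. Hence $J_j^m(S)\ge J_j^m(z)/(2K)$ by Lemma 1. Therefore
$$I_j(S\setminus A)\ge J_j^m(S)-J_j^m(A)\ge J_j^m(z)/(4K).$$

**Case 2: $l_j\ge\rho$ and $J_j^\rho(z)\ge2Ka\varphi_\rho$.** Here $m_j(X)=\rho$. By (11) and Lemma 1, $J_j^\rho(z)\le KJ_j^\rho(S)+\varphi_\rho$. Therefore
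$$I_j(S\setminus A)\ge J_j^\rho(S)-\alpha\varphi_\rho\ge J_j^\rho(z)/K-a\varphi_\rho\ge J_j^\rho(z)/(2K).$$

**Case 3: $l_j\ge\rho$ and $J_j^\rho(z)<2Ka\varphi_\rho$.** Again $m_j(X)=\rho$. The second term of (5) is below $\varepsilon/8$, so
$$z(B_j^{\rho+3})\ge(1-\varepsilon/8)\,b\ge(1+\varepsilon/4)\,a.$$
By (11), at least $\varepsilon a/4$ robots of $S\setminus A$ lie in $B_j^{\rho+4}$. Therefore
$$I_j(S\setminus A)\ge\frac{\varepsilon a\varphi_\rho}{4K^4}\ge\frac{\varepsilon J_j^\rho(z)}{8K^5}.$$

This proves (13). Combining it with (1), Lemma 4, (6), (7) and (12), we obtain
$$\begin{aligned}L(S\setminus A)&\le\Big(\frac{64K^5}\varepsilon\Big)^p\sum_j\Big[\Psi_j\big(J_j^{m_j(X)}(z)\big)+\Gamma_j(z)\Big]\\&\le\Big(\frac{64K^5}\varepsilon\Big)^p\,6K^2\,\hat T\ \le\ \Big(\frac{2^{18}K^{12}}{\varepsilon^2}\Big)^pT.\qquad∎\end{aligned}$$

#### 3) From small removals to large ones

Removing many more than $a'$ robots can increase the true error arbitrarily. The next lemma shows that the truncated error in (7) grows only linearly.

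**Lemma 6.** Let $S$ be a plan with $L(S\setminus A)\le T$ for all $A\subseteq S$ with $|A|\le a'$. Then for every $X\subseteq\mathcal U$,
$$\sum_j\psi_j\big(J_j^{m_j(X)}(S)\big)\le\hat T\Big(1+\frac{|S\cap X|}a\Big).$$

*Proof.* Write $m_j=m_j(X)$, $x=|S\cap X|$ and $n_j^l=|S\cap B_j^l|$. Let $l_j$ be the largest $l\in\{0,\dots,m_j-2\}$ with $n_j^{l+1}<2Kn_j^l$, or $-1$ if there is none.

For $l_j<l\le m_j-2$ we have $n_j^l\varphi_l\le\frac12n_j^{l+1}\varphi_{l+1}$. Put $m'=\max\{m_j-1,0\}$. Summing this geometric series gives
$$J_j^{l_j+1}(S)\le\sum_{l=l_j+1}^{m'-1}n_j^l\varphi_l+J_j^{m'}(S)\le n_j^{m'}\varphi_{m'}+J_j^{m'}(S)\le2KJ_j^{m_j}(S).\tag{14}$$
If $A\supseteq S\cap B_j^{l_j}$, then $I_j(S\setminus A)\le J_j^{l_j+1}(S)$. So by (1) and (14),
$$\psi_j(J_j^{m_j}(S))\le(2K)^p\,\psi_j(I_j(S\setminus A)).\tag{15}$$
Taking $A=\emptyset$, the targets with $l_j=-1$ contribute at most $(2K)^pT$ in total.

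Apply Lemma 2 to the other targets. The centers' balls are disjoint and lie in $X$, so
$$\sum_cn_c^{l_c+1}\le2K\sum_cn_c^{l_c}\le2Kx.$$
Call $n_c^{l_c+1}$ the *weight* of the center $c$.

*Centers of weight at most $a'$.* Start with each such center in its own group. Merge two groups whenever their total weight is at most $a'$. At the end, at most one group has weight at most $a'/2$, so there are at most $1+4Kx/a'$ groups.

For a given group, let $A$ be the union of its sets $S\cap B_c^{l_c+1}$. Then $|A|\le a'$, and (15) holds for every target assigned to the group. These targets contribute at most $(2K)^pT$.

*Centers of weight above $a'$.* There are at most $2Kx/a'$ of these. Fix one, $c$, and put $l=l_c+1$. Then $l<m_c\le\rho_c$, so (4) fails for $c$ at level $l$. Every target $j$ assigned to $c$ lies in $D_c^l$. By (14), $l_j+1\le l$, (10) and Lemma 3,
$$J_j^{m_j}(S)\ge\frac{J_j^l(S)}{2K}\ge\frac{J_c^l(S)}{2K^2}\ge\frac{a'\varphi_l}{2K^2}\ge\frac{\varepsilon}{64K^4}\,K\Lambda\varphi_l.$$
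So these targets contribute at most $(64K^4/\varepsilon)^pT$.

Since $a'\ge a/2$, the total is at most
$$(2K)^pT\Big(2+\frac{8Kx}a\Big)+\Big(\frac{64K^4}\varepsilon\Big)^pT\,\frac{4Kx}a\le\hat T\Big(1+\frac xa\Big).\qquad∎$$

#### 4) Converting the link attacks

Call a plan $S$ *$T$-tolerant* if the following two conditions hold.

- **(T1)** $\sum_j\psi_j(I_j(S\setminus\{u_j\}))\le T$.
- **(T2)** Every $A\subseteq S$ with $|A|\le2a$ has a subset $F$ with $|F|\ge\varepsilon|A|/2$ and the following property. After the sensors of $F$ fail, every attack still leaves a subgroup whose working robots $Y$ satisfy $L(Y)\le T$.

**Lemma 7.** Suppose that $T<L(\emptyset)$ and that a $T$-tolerant plan exists. Then at least one of the following holds:

1. the solo plan has bound at most $T$;
2. LP($T$) is feasible;
3. some hub plan is recorded with bound at most $(2^{21}K^{10}\varepsilon^{-4})^pT$.

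*Proof.* Let $S$ be $T$-tolerant. Call $u\in S$ *self-sufficient* if $L(\{u\})\le T$. If more than $\alpha_s$ robots are self-sufficient, alternative 1 holds. Assume from now on that at most $\alpha_s$ are.

**Step 1: Small removals are harmless.** We claim that for $A\subseteq S$,
$$(1-\varepsilon/2)|A|<a'\quad\Longrightarrow\quad L(S\setminus A)\le T.\tag{16}$$
This is clear if $S\setminus A$ contains a self-sufficient robot. Otherwise take $F\subseteq A$ from (T2), which applies because $|A|\le2a$. Then $|A\setminus F|\le\alpha_s+s$.

Let the attacker disable $\min\{\alpha_s,|A\setminus F|\}$ sensors in $A\setminus F$, including all self-sufficient ones. Let it isolate each remaining robot of $A\setminus F$. Every isolated robot has $L>T$. The only other subgroup has working set $S\setminus A$, so (16) follows.

In particular, Lemma 6 applies to $S$. By Lemma 4 and (T1), $S$ satisfies (6) and (7).

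Call a target $k$ *secure* if $|S\cap B_k^{\rho_k+3}|\ge b$ or $J_k^{\rho_k}(S)\ge\Lambda\varphi_{\rho_k}$. If all targets are secure, then $S$ also satisfies (5), and alternative 2 holds. Otherwise choose an insecure target $j$ with the smallest critical level. Put
$$\rho=\rho_j,\qquad B=B_j^{\rho+1},\qquad X=B_j^{\rho+3},\qquad n=|S\cap B|.$$
Then $n\le|S\cap X|<b\le2a$ and $J_j^\rho(S)<\Lambda\varphi_\rho$. We show that the hub plan $(j,\rho+1)$ gives alternative 3.

**Step 2: The robots outside $B$ do not suffice.** We claim that $L(S\setminus B)>T$. If no level satisfies (4) for $j$, then $B=\mathcal U$ and the claim is $L(\emptyset)>T$. Otherwise, let $k\in D_j^\rho$. Every action outside $B$ has level above $\rho$ from $k$, so by (10),
$$I_k(S\setminus B)\le J_k^\rho(S)\le KJ_j^\rho(S)\le K\Lambda\varphi_\rho.$$
The claim now follows from (4). By (16), we conclude that
$$(1-\varepsilon/2)\,n\ge a'.\tag{17}$$

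**Step 3: The robots inside $B$ do suffice.** Apply (T2) to $S\cap B$. Since $n<b$, at most $\alpha_s+t$ of these robots survive the failures. Let the attacker disable as many of them as its sensing budget allows, and cut off the rest as one subgroup. Lemma 3 permits this. The other subgroup has working set $S\setminus B$, for which $L>T$. So the cut-off subgroup must have $L\le T$, and therefore
$$L(S\cap B)\le T.\tag{18}$$

**Step 4: The hub keeps many robots together.** Put $g=n-a'$ and $x=n-\alpha_s=s+1+g$. By (17), $g\ge\varepsilon n/2$, so $g\ge1$. Hence $s+1\le N-1$ and $h(s+1)\ge\alpha_c+1$. Since $h(y)-h(y-1)=N-y$,
$$h(x)-\alpha_c\ge1+g(N-x)+\frac{g(g-1)}2\ge g(N-x)+\frac{g^2}4\ge\frac{g^2N}{4x}.$$
The last inequality uses $g\le x\le N$. As $n_{j,\rho+1}\ge n\ge x$, the hub plan is recorded, with
$$\gamma:=\gamma_{j,\rho+1}\ge\frac{\varepsilon^2n}{16}\ge\frac{\varepsilon^2a}{32}.\tag{19}$$

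**Step 5: Distant targets.** Suppose that $\ell=\ell(j,k)\ge\rho+3$. Every action in $B$ is at distance more than $4^{\ell-1}-4^{\ell-2}$ from $k$, and so has level at least $\ell-1$. Hence
$$I_k(S\cap B)\le n\varphi_{\ell-1}\le16K^2\varepsilon^{-2}\,\gamma\varphi_{\ell+1}.$$
By (1) and (18), these targets contribute at most $(16K^2\varepsilon^{-2})^pT$ to (3).

**Step 6: Nearby targets.** Suppose that $\ell(j,k)\le\rho+2$. Then $B_k^{\rho+2}\subseteq X$, so $m:=\min\{\rho_k,\rho\}$ is at most $m_k(X)$. Splitting $S$ into its parts inside and outside $X$, and using (10), gives
$$J_k^m(S)\le2a\varphi_m+J_k^{\rho+2}(S)\le2a\varphi_m+K\Lambda\varphi_\rho.\tag{20}$$

We claim that $J_k^m(S)\le2K\Lambda\varphi_\rho$. If $m=\rho$, this follows at once from (20). Otherwise $m=\rho_k<\rho$, so $k$ is secure by the choice of $j$. The ball $B_k^{\rho_k+3}$ lies in $X$ and so contains fewer than $b$ robots. Hence $J_k^m(S)\ge\Lambda\varphi_m\ge4a\varphi_m$, and the claim again follows from (20).

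By (19), the argument of $\psi_k$ in (3) is therefore at least
$$\gamma\varphi_{\rho+3}\ge\frac{\varepsilon^2a\varphi_\rho}{32K^3}=\frac{\varepsilon^3}{1024K^5}\,2K\Lambda\varphi_\rho\ge\frac{\varepsilon^3}{1024K^5}\,J_k^{m_k(X)}(S).$$
By Lemma 6 and $|S\cap X|\le2a$, the nearby targets contribute at most $(1024K^5\varepsilon^{-3})^p\cdot3\hat T$. Adding the contribution from Step 5 gives alternative 3. ∎

#### 5) Completing the proof

Lemma 5 and (2) give $W(\hat S)\le U$.

Fix a plan $S$. Suppose that a number $\tau$ has the following two properties:

- **(i)** $\|(e_j(S\setminus\{u_j\}))_j\|_q\le\tau$;
- **(ii)** every $A\subseteq S$ with $|A|\le2a$ has a subset $F$ with $|F|\ge\varepsilon|A|/2$ and $W(S\setminus F)\le\tau$.

By (2) and the comparison of norms, $S$ is $T$-tolerant for every $T\ge T^*:=(2\kappa K\tau)^p$. Condition (T1) implies $T^*\ge L_{\min}$, so some $T=2^iL_{\min}$ with $i\ge0$ lies in $[T^*,2T^*]$. If $T\ge L(\emptyset)$, the solo plan has bound at most $T$. Otherwise Lemma 7 applies. In either case, some recorded bound is at most $(2^{21}K^{12}\varepsilon^{-4})^pT$. Therefore
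$$U\le C\varepsilon^{-4}\tau.\tag{21}$$

*Proof of (8).* Take $\tau=W_\varepsilon(S)/\varepsilon$, and let $F$ be the random failure set. Since $u_j$ fails with probability $\varepsilon$, we have $\mathbb E\,e_j(S\setminus F)\ge\varepsilon\,e_j(S\setminus\{u_j\})$. Also $W\ge\operatorname{err}$. Jensen's inequality for the norm now gives (i).

For (ii), we first show that $|F\cap A|\ge\varepsilon|A|/2$ with probability at least $\varepsilon$. This is trivial if $A$ is empty. If $0<\varepsilon|A|<1$, a single failure in $A$ suffices. If $\varepsilon|A|\ge1$, use the fact that a binomial variable is at least the floor of its mean with probability at least $1/2$ [22].

By Markov's inequality, $W(S\setminus F)>\tau$ has probability less than $\varepsilon$. So some outcome satisfies both $|F\cap A|\ge\varepsilon|A|/2$ and $W(S\setminus F)\le\tau$. By monotonicity, $F\cap A$ satisfies (ii). Now (21) gives (8).

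*Proof of (9).* Let $r=\lceil\min\{M,N\}/\Delta\rceil$ and $\tau=r^{1/q}W^+(S)$. Every set $F$ of at most $\Delta$ robots satisfies
$$\operatorname{err}(S\setminus F)\le W(S\setminus F)\le W^+(S).$$
This gives (ii), because $\lceil\varepsilon|A|/2\rceil\le\Delta$.

For (i), split the distinct robots $u_j$ into at most $r$ batches of size at most $\Delta$. The coordinates $j$ whose robot $u_j$ lies in a given batch have $q$-norm at most $W^+(S)$. Combining the batches gives (i). Now (21) gives (9). ∎

### B. Proof of Theorem 2

The numbers of levels, of elements of $\Theta$ and of values of $T$ are polynomial in the input length. The solo plan, the hub plans and the rounding all take polynomial time. It remains to solve LP($T$).

Constraints (6) and (7) are finite families of linear inequalities, one for each choice of $X$ and of a value of $\theta$ for every target. Each inequality has polynomial bit length. For such a system, the ellipsoid method finds a solution or proves infeasibility in polynomial time, given a polynomial-time separation procedure [23].

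Constraints (5) and (6) can be checked directly. For a fixed fractional plan $z$, the left side of (7) equals
$$\sum_j\Psi_j(J_j^0(z))+\sum_j\sum_{m=1}^{\rho_j}\Big[\Psi_j(J_j^m(z))-\Psi_j(J_j^{m-1}(z))\Big]\,\mathbf 1[B_j^{m-1}\subseteq X].$$
The differences are non-negative, and each indicator is supermodular in $X$. So the right side of (7) minus the left side is submodular in $X$, and it can be minimized in polynomial time [23]. If the minimum is negative, a minimizing $X$ and the maximizing values of $\theta$ give a violated inequality. ∎

### C. Proof of Theorem 3

Consider a set cover instance with $n$ elements and $m$ sets that together cover all elements, and an integer $1\le k\le m$. For every constant $c$, it is NP-hard to distinguish instances with a cover of size at most $k$ from those with no cover of size at most $ck$ [24]. Fix $c>10C'$. We may assume $n\ge c$.

*Construction.* Create a scalar target for each element and each set, so that $M=n+m$. Put $G_j=1$, $\alpha_s=2n$ and $\alpha_c=0$. Each set target has a *remote position* at distance $M$ from it. The robots are as follows.

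- Each element has $2n$ robots fixed on its target.
- Each set has $n+1$ robots fixed on its target.
- Each set has $n$ mobile robots. Each of these can go to the set's target or to the target of any element of the set.
- There are $4nk$ spare robots. Each of these can go to any remote position.

Place the targets on a line with spacing $D=3NM$, and give each the prior variance $D^2$. For any target, consider its prior together with all robots that are neither on it nor at its remote position. Their total information is at most $D^{-2}+4ND^{-2}\le M^{-2}$.

*A small cover gives a small error.* Suppose that at most $k$ sets form a cover. Send to each element one mobile robot from a covering set that contains it. Keep the other mobile robots at their own targets. Send $4n$ spare robots to the remote position of each covering set, and place any other spare robots arbitrarily.

Each covering set now has at least $n+1$ robots on its target. Every other target has $2n+1$. So an attack can remove all the robots on at most one target, and that target belongs to a covering set. It keeps at least $n$ spare robots, so its error is at most $M^2/n$. Every other target has error at most $1$. Hence
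$$\min_SW(S)\le M+M^2/n\le2M^2/n.$$

*A small error gives a small cover.* Let $S$ be any plan with $W(S)<cM^2/(5n)$. Every element must receive a mobile robot. Otherwise the attacker removes its $2n$ fixed robots and causes an error of at least $M^2$. So the sets that send out a mobile robot form a cover.

Suppose that this cover has more than $ck$ sets. Then one of them has fewer than $4n/c$ spare robots at its remote position. It has at most $2n$ robots on its target, and the attacker can remove them all. The remaining information is at most
$$(4n/c+1)M^{-2}\le5n/(cM^2),$$
which contradicts the bound on $W(S)$. So the cover has at most $ck$ sets.

Since $2C'<c/5$, a $C'$-approximate plan yields a cover of size at most $ck$ whenever one of size at most $k$ exists. This decides the NP-hard problem above. ∎
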